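\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Adv}{Adv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\deff}{d_{\mathrm{eff}}^{\lambda}}
\newcommand{\tO}{\tilde O}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Quantum Query Bounds for the Nystr\"om Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
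The recursive sampling algorithm of Musco and Musco finds $\tO(d)$ Nystr\"om landmarks with spectral error $\lambda$ from $\tO(nd)$ kernel evaluations, where $d$ is the effective dimension. We determine how far this cost can be reduced when the kernel can be evaluated in superposition. For kernel matrices of trace at most $\tau\lambda$, computing the landmarks and the kernel matrix between them takes
\[
\tilde\Theta\Big(d^2+\sqrt{nd}+d\sqrt{\min\{\tau,nd\}}\Big)
\]
quantum queries, in every parameter range. For general kernels we prove that $\Omega(d^{3/2}\sqrt n/\log n)$ queries are needed to choose the landmarks alone, even if a constant fraction of the data may be kept. This raises the lower bound given by quantum search by a factor of almost $d$, and shows that the known quantum version of recursive sampling is optimal up to logarithms. For kernels with unit diagonal and $\lambda\ge1$, the usual setting in statistics, that version can be improved. We reduce its cost from $\tO(d^{3/2}\sqrt{n/\lambda})$ to $\tO(d^2+d\sqrt{n/\lambda})$ and prove a matching lower bound.
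\end{abstract}

\section{Introduction}

A kernel method sees its $n$ data points only through the $n\times n$ positive semidefinite matrix $\bv K$ of their inner products in feature space. The Nystr\"om method \cite{WS01} avoids forming this matrix. It chooses a small set $S$ of landmarks and projects every point onto their span. Once $S$ and the submatrix $\bv K_{S,S}$ are known, the projection of any point can be computed on demand from $|S|$ kernel evaluations.

The expensive step is choosing $S$. Any one of the $n$ points may contribute a direction that all the others miss, and a classical algorithm has to check each of them. This is a search problem with a short answer, so a quantum computer should help. We ask exactly how much.

\subsection{Landmark selection}

Alaoui and Mahoney \cite{AM15} proposed sampling landmarks by their ridge leverage scores. Musco and Musco \cite{MM17} made this efficient by estimating the scores from landmarks chosen recursively in a random half of the data. If $d$ bounds the effective dimension $\deff=\tr(\bv K(\bv K+\lambda\bv I)^{-1})$, their algorithm obtains spectral error $\lambda$ from $\tO(d)$ landmarks and $\tO(nd)$ evaluations. For kernels with unit diagonal, such as the Gaussian kernel, and $\lambda\ge1$, the factor $n$ can be replaced by $n/\lambda$ \cite{RCCR18}. Fern\'andez, Woodruff and Yasuda \cite{FWY19} proved that the resulting classical bounds for computing ridge regression coefficients and $k$-means clusterings are optimal up to logarithms.

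Quantum speedups for recursive sampling were developed by Apers and de Wolf for graphs \cite{AdW20} and by Apers and Gribling for tall matrices \cite{AG23}. They use Grover search to draw $\tO(d)$ samples while computing only $\tO(\sqrt{nd})$ scores. For a kernel matrix, each score takes one evaluation per landmark, so the total is $\tO(d^{3/2}\sqrt n)$. This quantum Nystr\"om method appears in work of Song, Xue, Zhang and Zhang on attention matrices \cite{SXZZ26}. The only earlier lower bound that we know of is $\Omega(\sqrt{nd})$, the cost of finding $d$ marked items. The gap is the factor $d$ paid for one score.

\subsection{Our contributions}

We close this gap. The answer depends on the ratio $\tau=\tr(\bv K)/\lambda$, and finding it requires improving both sides. Table~\ref{tab:results} shows the two main cases.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||l||c|c|c||}
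\hline
Kernel & Classical & Earlier quantum & This paper\\
\hline\hline
Arbitrary & $\tO(nd)$ & $\tO(d^{3/2}\sqrt n)$, \ $\Omega(\sqrt{nd})$ & $\tilde\Theta(d^{3/2}\sqrt n)$\\
\hline
Unit diagonal, $\lambda\ge1$ & $\tO(nd/\lambda)$ & $\tO(d^{3/2}\sqrt{n/\lambda})$ & $\tilde\Theta(d^2+d\sqrt{n/\lambda})$\\
\hline
\end{tabular}
\caption{Kernel evaluations needed to compute $\tO(d)$ landmarks $S$ with error $\lambda$, together with $\bv K_{S,S}$. The earlier quantum bound in the second row follows by first subsampling $\tO(n/\lambda)$ points.}
\label{tab:results}
\end{table}

For general kernels, quantum queries improve on \cite{MM17} by a factor of $\sqrt{n/d}$ and, up to logarithms, no more. The lower bound needs no extreme precision. It holds for $\lambda=1$ and integer matrices with entries of size at most $d$.

When the trace is smaller, we show that the sampling step can be carried out exactly without computing most of the scores. For unit diagonal and $\lambda=1$, this extends the range in which a sublinear number of evaluations suffices from roughly $d\ll n^{1/3}$ to $d\ll n^{1/2}$, which is best possible.

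All our bounds count kernel evaluations. We make no claim about the number of other gates.

\subsection{Paper outline}

Section~\ref{sec:prelim} fixes the model. In Section~\ref{sec:lower} we hide $\Theta(d)$ outliers in a low-rank matrix by raising their diagonal entries. Recognizing one outlier means computing a squared norm from inner products, and a Fourier argument shows that this takes $\Omega(d/\log n)$ queries. One would like to multiply this by the $\sqrt{nd}$ cost of search. Standard composition theorems \cite{HLS07,LMRSS11} do not apply, since each kernel entry depends on two points and the subproblems therefore overlap. We prove a composition lemma that allows this overlap.

Section~\ref{sec:upper} gives the algorithm. It compares a score to a threshold by learning a row of $\bv K$ coarsely and then running Hamiltonian simulation, in which only the error of the coarse row costs queries. The test is cheaper for a larger ridge parameter, so we lower the ridge gradually and discard most points early. Section~\ref{sec:main} combines the bounds and lists what remains open.

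\section{Preliminaries}\label{sec:prelim}

Write $\bv K=\bv B\bv B^T$, and let $\bv b_i$ be the $i^{\text{th}}$ row of $\bv B$, viewed as a column vector. Norms are Euclidean or spectral. The notation $\tO$, $\tilde\Theta$ hides powers of $\log n$ only.

\subsection{Nystr\"om approximation}

For $S\subseteq[n]$ let $\bv P_S$ project onto the span of $\{\bv b_j:j\in S\}$. The Nystr\"om approximation is $\bv{\tilde K}=\bv K_{:,S}\bv K_{S,S}^+\bv K_{S,:}=\bv B\bv P_S\bv B^T$. Call $S$ \emph{$\lambda$-accurate} if $\bv K\preceq\bv{\tilde K}+\lambda\bv I$. This is the guarantee of \cite[Theorem 3]{MM17}, from which the learning bounds in that paper follow.

\begin{fact}[Forced landmarks]\label{fact:forced}
Suppose $r$ points share a feature vector whose squared distance from the span of all remaining points is at least $\gamma$. If $r\gamma>\lambda$, every $\lambda$-accurate set contains one of them.
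\end{fact}
\begin{proof}
Otherwise $\bv K-\bv{\tilde K}$ has an $r\times r$ principal submatrix whose entries are equal and at least $\gamma$.
\end{proof}

Let $\mathcal K(n,d,\tau)$ be the set of $n\times n$ positive semidefinite matrices with $\deff\le d$ and $\tr(\bv K)\le\tau\lambda$. Algorithms are given $n,d,\tau,\lambda$. Since $\deff\le\min\{n,\tr(\bv K)/\lambda\}$, we assume throughout that
\[
10\le d\le\min\{n,\tau\}.
\]
By scaling we take $\lambda=1$, except in statements about matrices with unit diagonal. For those, $\tau=n/\lambda$.

\subsection{Quantum kernel evaluations}

The entries of $\bv K$ lie in a known finite set of reals. Our upper bounds do not depend on the size of this set. A \emph{query} is a possibly controlled use of $|i,j,z\rangle\mapsto|i,j,z\oplus\bv K_{ij}\rangle$, with entries encoded as bit strings. All other operations are free. Algorithms must succeed with probability at least $2/3$.

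Besides Grover search and amplitude amplification, we use two known results. Let $Y_0,Y_1$ be disjoint nonempty sets of strings of equal length over a finite alphabet. Let $\Delta_j\in\{0,1\}^{Y_0\times Y_1}$ indicate the pairs that differ at position $j$, and let $\circ$ be the entrywise product. The general adversary bound of \cite{HLS07} is
\[
\Adv(Y_0,Y_1)=\max_{0\ne\Gamma\in\R^{Y_0\times Y_1}}\frac{\norm\Gamma}{\max_j\norm{\Gamma\circ\Delta_j}}.
\]

\begin{fact}[Tightness of the adversary bound \cite{LMRSS11}]\label{fact:adv}
There is an algorithm that, given a string in $Y_0\cup Y_1$, decides which set it lies in with error at most $1/10$, using $O(\Adv(Y_0,Y_1))$ queries. The constant is universal.
\end{fact}

A unitary \emph{block-encodes} a matrix if that matrix is its block with all ancillas zero.

\begin{fact}[Simulation in the interaction picture \cite{LW18}]\label{fact:sim}
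Let $\bv H_0$ be a known Hermitian matrix, and let $\bv U$ block-encode $\bv E/\alpha$ for a Hermitian $\bv E$. For $0\le t\le1$, the unitary $e^{-\mathrm it(\bv H_0+\bv E)}$ can be implemented to error $1/100$ with $O((1+\alpha)\log(2+\alpha))$ controlled uses of $\bv U^{\pm1}$, together with known unitaries.
\end{fact}

The norm of $\bv H_0$ affects only the cost of the known unitaries, which use no queries.

\section{Lower bounds for landmark selection}\label{sec:lower}

\subsection{Hidden outliers}

Let $\mu_0,\mu_1$ be finitely supported distributions on $\R^m$. Given labels $\bv o\in\{0,1\}^N$, draw independent vectors $\bv a_i\sim\mu_{o_i}$ and set
\begin{equation}\label{eq:instance}
\bv K_{ij}=\ip{\bv a_i}{\bv a_j}\quad(i\ne j),\qquad \bv K_{ii}=\norm{\bv a_i}^2+2o_i.
\end{equation}
Call $i$ an \emph{outlier} if $o_i=1$. Its feature vector has a component of squared length $2$ that is orthogonal to all other points. By Fact~\ref{fact:forced}, a $1$-accurate set contains every outlier. With $k$ outliers, $\bv K$ has rank at most $m+k$, so $\deff\le m+k$ for every $\lambda$.

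We first study one point when all the others are known.

\begin{definition}[Hard rows]\label{def:hard}
For fixed $\bv a_1,\dots,\bv a_{N-1}$, define the string
\[
y(\bv a,o)=\big(\norm{\bv a}^2+2o,\ \ip{\bv a}{\bv a_1},\dots,\ip{\bv a}{\bv a_{N-1}}\big).
\]
For an algorithm that queries this string, let $P(o)$ be its acceptance probability when $\bv a\sim\mu_o$. The pair $(\mu_0,\mu_1)$ is \emph{$t$-hard} if, for all $\bv a_1,\dots,\bv a_{N-1}$ in the two supports, every algorithm with $P(1)-P(0)\ge1/2$ makes at least $t$ queries.
\end{definition}

\subsection{The cost of one row}

\begin{lemma}\label{lem:row}
Let $N\ge2$. There is a universal $c_0>0$ such that:
\begin{enumerate}
\item \emph{(Zero rows.)} If $\mu_0=\mu_1$ is the point mass at $\bv 0$, the pair is $1$-hard.
\item \emph{(Cluster rows.)} If $\mu_0$ is uniform on $\{\sqrt2\bv e_1,\dots,\sqrt2\bv e_m\}$ and $\mu_1$ is the point mass at $\bv 0$, the pair is $(\sqrt m/4)$-hard.
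\item \emph{(Dense rows.)} If $\mu_0=\mu_1$ is uniform on $\{-1,0,1\}^m$, the pair is $(c_0m/\log(Nm))$-hard.
\end{enumerate}
\end{lemma}

The third case is the important one. To notice a shift of $2$ in the diagonal entry, an algorithm has to correlate with a quadratic phase in $\bv a$. Its other queries supply only linear phases.

\begin{proof}
Part 1 is immediate. In part 2, the string for $o=1$ is $(2,0,\dots,0)$. The $m$ strings for $o=0$ differ from it on pairwise disjoint sets of positions. By the hybrid argument \cite{BBBV97}, after $t$ queries their final states are at average distance at most $2t/\sqrt m$ from its final state. Hence $P(1)-P(0)\le2t/\sqrt m$.

For part 3, consider an algorithm with $1\le t<c_0m/\log(Nm)$ queries. Entries of the string are integers in $[-m,m+2]$. Identify them with $\Z_q$ for $q=2m+3$, and write $e(x)=e^{2\pi\mathrm ix}$. The acceptance probability on arbitrary strings is a function $f:\Z_q^N\to[0,1]$. As in the polynomial method \cite{BBCMW01}, it is a sum of functions of at most $2t$ positions each. So
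\[
f(y)=\sum_\theta\hat f(\theta)\,e(\ip\theta y/q),
\]
where $|\hat f(\theta)|\le1$ and the sum has at most $(Nq)^{2t}$ terms. Extend $P$ to all integers $o$ by reducing $y(\bv a,o)$ modulo $q$. Then $0\le P(o)\le1$ and
\begin{equation}\label{eq:fourier}
P(o)=\sum_\theta\hat f(\theta)\,\varphi(\theta)\,e(\omega_\theta o),\qquad
\varphi(\theta)=\E_{\bv a}\,e\big(\beta\norm{\bv a}^2+\ip{\bv a}{\boldsymbol\xi}\big).
\end{equation}
Here $\beta=\theta_0/q$, $\boldsymbol\xi=\sum_{j\ge1}\theta_j\bv a_j/q$, and $\omega_\theta\in[-1/2,1/2]$ is congruent to $2\beta$ modulo $1$.

The coordinates of $\bv a$ are independent, so
\[
|\varphi(\theta)|^2=\prod_{l=1}^m\left|\frac{1+2e(\beta)\cos(2\pi\xi_l)}3\right|^2\le\left(\frac{5+4|\cos(2\pi\beta)|}9\right)^m=\left(\frac{5+4\cos(\pi\omega_\theta)}9\right)^m.
\]
Thus $|\varphi(\theta)|\le\kappa^m$ whenever $|\omega_\theta|>1/40$, for a universal $\kappa<1$. These terms contribute at most $(Nq)^{2t}\kappa^m\le e^{O(c_0m)}\kappa^m$ to \eqref{eq:fourier}. Since $t\ge1$ forces $m\ge(\log2)/c_0$, this is at most $1/20$ when $c_0$ is small enough.

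The remaining terms define a trigonometric polynomial $P_{\rm low}$ on $\R$, with frequencies at most $1/40$ in absolute value. At the integers it is within $1/20$ of $P$. Let $A=\sup_\R|P_{\rm low}|$. Bernstein's inequality gives $|P_{\rm low}'|\le\pi A/20$. Every real is within $1/2$ of an integer, so $A\le1.05+\pi A/40$, and $A\le1.2$. Therefore
\[
|P(1)-P(0)|\le1.2\pi/20+1/10<1/2.\qedhere
\]
\end{proof}

\subsection{From one row to the whole matrix}

\begin{lemma}[Composition with pairwise queries]\label{lem:compose}
Let $(\mu_0,\mu_1)$ be $t$-hard and let $1\le k\le N/2$. Suppose that, on every matrix \eqref{eq:instance} with $k$ outliers, an algorithm returns with probability at least $2/3$ a set $S$ of size at most $N/180$ containing all outliers. Then it makes $\Omega(t\sqrt{Nk})$ queries.
\end{lemma}

A query touches at most two points. An algorithm with $T$ queries therefore puts query weight $O(T/N)$ on a typical ordinary point and $O(T/k)$ on a typical outlier. We freeze all other points and bound the adversary value of the remaining row by the geometric mean of these two weights. The calculation follows \cite{HLS07}. The relation between total query weight and the adversary bound is developed in \cite{BY23}.

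\begin{proof}
Assume that the algorithm makes $T$ queries, measures only at the end, and never outputs more than $N/180$ indices. Let $\psi_r$ be its state just before query $r$. Let $w_i(\bv K)$ be the sum over $r$ of the squared norm of the part of $\psi_r$ that queries row or column $i$. Then $\sum_iw_i(\bv K)\le2T$.

\medskip\noindent\textbf{Freezing the other points.}
A \emph{context} consists of a uniform index $i$, a uniform set of $k-1$ outliers in $[N]\setminus\{i\}$, and vectors $\bv a_j\sim\mu_{o_j}$ for $j\ne i$. Complete it with a label $o_i=o$ and a vector $\bv a_i\sim\mu_o$.

For $o=0$, conditioned on all labels and vectors, $i$ is uniform among the $N-k+1\ge N/2$ ordinary points. So $\E w_i\le4T/N$ and $\Pr[i\in S]\le1/90$. For $o=1$, it is uniform among the $k$ outliers, so $\E w_i\le2T/k$. Call a completion \emph{good} if
\begin{align*}
o=0:&\qquad w_i(\bv K)\le W_0:=40T/N\quad\text{and}\quad\Pr[i\in S\mid\bv K]\le1/9,\\
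o=1:&\qquad w_i(\bv K)\le W_1:=20T/k.
\end{align*}
Every completion with $o=1$ also has $\Pr[i\notin S\mid\bv K]\le1/3$. These conditional probabilities are over the algorithm's measurement, with $i$ fixed. By Markov's inequality, the probabilities of a bad completion for $o=0$ and for $o=1$ sum to at most $3/10$. Fix a context for which they still sum to at most $3/10$.

Now $\bv K$ is determined by its $i^{\text{th}}$ row, which is the string of Definition~\ref{def:hard} up to order. Let $Y_o$ be the set of rows of good completions with label $o$. The two sets are nonempty, and they are disjoint because the algorithm behaves differently on them. We claim that
\begin{equation}\label{eq:advclaim}
\Adv(Y_0,Y_1)=O\big(\sqrt{W_0W_1}\big).
\end{equation}
Given this, Fact~\ref{fact:adv} supplies an algorithm for the row with $O(T/\sqrt{Nk})$ queries and $P(1)-P(0)\ge1-3/10-2/10=1/2$. Hardness then gives $T=\Omega(t\sqrt{Nk})$.

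\medskip\noindent\textbf{Proof of \eqref{eq:advclaim}.}
We use the inequality
\begin{equation}\label{eq:bilinear}
\Big|\sum_{y,z}\bv M_{yz}\ip{u_y}{v_z}\Big|\le\norm{\bv M}\Big(\sum_y\norm{u_y}^2\Big)^{1/2}\Big(\sum_z\norm{v_z}^2\Big)^{1/2},
\end{equation}
which holds for any matrix and any vectors. Take $\Gamma\in\R^{Y_0\times Y_1}$ with $\max_j\norm{\Gamma\circ\Delta_j}=1$, and unit vectors $\alpha,\beta$ with $\alpha^T\Gamma\beta=\norm\Gamma$. Let $\psi_{T+1}$ denote the final state, and put
\[
F_r=\sum_{y\in Y_0,\,z\in Y_1}\Gamma_{yz}\alpha_y\beta_z\ip{\psi_r(y)}{\psi_r(z)}.
\]
Then $F_1=\norm\Gamma$. Splitting the final states according to whether $i\in S$ and applying \eqref{eq:bilinear} to each part gives
\[
|F_{T+1}|\le\big(\sqrt{1/9}+\sqrt{1/3}\big)\norm\Gamma\le0.92\norm\Gamma.
\]
Let $\Pi_j$ project onto queries to $(i,j)$ or $(j,i)$, and let $O_y$ be the oracle. Query $r$ changes the inner product of the states for $y$ and $z$ by
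\[
\sum_{j:\,y_j\ne z_j}\Big(\ip{O_y\Pi_j\psi_r(y)}{O_z\Pi_j\psi_r(z)}-\ip{\Pi_j\psi_r(y)}{\Pi_j\psi_r(z)}\Big).
\]
Apply \eqref{eq:bilinear} with $\bv M=\Gamma\circ\Delta_j$, and then Cauchy--Schwarz over $r$ and $j$:
\[
|F_1-F_{T+1}|\le2\sum_{r,j}\Big(\sum_y\alpha_y^2\norm{\Pi_j\psi_r(y)}^2\Big)^{1/2}\Big(\sum_z\beta_z^2\norm{\Pi_j\psi_r(z)}^2\Big)^{1/2}\le2\sqrt{W_0W_1}.
\]
So $\norm\Gamma\le25\sqrt{W_0W_1}$, which proves \eqref{eq:advclaim}.
\end{proof}

\subsection{Query bounds}

\begin{theorem}[Landmark lower bounds]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $s\ge d$, and suppose a $T$-query algorithm finds a $\lambda$-accurate set $S$ of at most $s$ landmarks for every matrix in $\mathcal K(n,d,\tau)$.
\begin{enumerate}
\item If $s\le c\min\{n,\tau/d\}$, then $T=\Omega\big(d\sqrt{\min\{\tau,nd\}}/\log n\big)$.
\item If $s\le cn$, then $T=\Omega(\sqrt{nd})$.
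\item If the algorithm also returns $\bv K_{S,S}$, then $T=\Omega(d^2)$. If it returns $\bv K_{:,S}$, then $T=\Omega(nd)$.
\end{enumerate}
\end{theorem}

The last statement explains why the output is taken to be $S$ and $\bv K_{S,S}$: writing down the landmark columns in full admits no polynomial speedup.

\begin{proof}
Let $m=k=\lfloor d/3\rfloor$. For part 1 use dense rows with $N=\min\{n,\lfloor\tau/d\rfloor\}$, and pad with $n-N$ zero rows and columns. The rank is at most $d$ and the trace is at most $N(m+2)\le\tau$. For small $c$ we have $k\le s\le N/180$. Lemmas~\ref{lem:row} and~\ref{lem:compose} give $T=\Omega(d\sqrt{Nd}/\log n)$. For part 2 use zero rows with $N=n$. The trace is then $2k\le\tau$.

For part 3 let $m=\lfloor(d-1)/3\rfloor$. Let $\bv D$ be diagonal, with its first $m$ entries equal to $3$ and the rest equal to $1/n$. Put $\bv K=\bv D+\bv Z/(2n^2)$, where $\bv Z$ is an arbitrary symmetric $0/1$ matrix with zero diagonal. Then $\bv K\succeq\bv D/2$ and $\deff\le\tr(\bv K)\le d$. The squared distance of point $i\le m$ from the span of the others is $\min_{\bv x:\,x_i=1}\bv x^T\bv K\bv x\ge3/2$, so $S\supseteq[m]$. Thus $\bv K_{S,S}$ reveals $\binom m2$ fixed bits of $\bv Z$, and $\bv K_{:,S}$ reveals at least $m(n-m)$. Even the parity of $r$ bits needs $r/2$ queries \cite{BBCMW01}.
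\end{proof}

The matrices in part 1 have rank at most $d$, so their optimal rank-$d$ error is zero. It follows that rank-$d$ kernel PCA with any finite approximation factor needs $\Omega(d^{3/2}\sqrt n/\log n)$ queries, if $d\le cn$ and the components are given as combinations of a set of at most $cn$ data points.

\begin{theorem}[Unit diagonal]\label{thm:lowerunit}
Suppose the algorithm in Theorem~\ref{thm:lower} is only required to work on matrices with unit diagonal and $\deff\le d$, where $10\le d\le\min\{n,n/\lambda\}$.
\begin{enumerate}
\item If $\lambda\ge1$ and $s\le cn/\lambda$, then $T=\Omega(d\sqrt{n/\lambda})$.
\item If $\lambda\le1/d$ and $s\le cn$, then $T=\Omega(d^{3/2}\sqrt n/\log n)$.
\item If the algorithm also returns $\bv K_{S,S}$, then $T=\Omega(d^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Again let $m=k=\lfloor d/3\rfloor$. All matrices below have rank at most $d$.

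For part 1 use cluster rows with $N=\lfloor n/\lceil2\lambda\rceil\rfloor$, and divide the matrix by $2$. Repeat each point at least $\lceil2\lambda\rceil$ times, in a fixed pattern, to get $n$ points. By Fact~\ref{fact:forced}, $S$ contains a copy of each outlier. Lemma~\ref{lem:compose} gives $T=\Omega(\sqrt m\cdot\sqrt{Nk})$.

For part 2 use dense rows with $N=n$ and add $1$ to every entry, so that the diagonal lies in $[1,m+3]$. Then scale each feature vector to unit length. A query to the result takes $O(1)$ queries to \eqref{eq:instance}. Each outlier has squared distance at least $2/(m+3)>\lambda$ from the span of the other points, so Lemma~\ref{lem:compose} applies.

For part 3 take the $m\times m$ matrix $\bv I+\bv Z/(2m)\succeq\bv I/2$, with $\bv Z$ as above. Repeat each point at least $\lfloor n/m\rfloor>2\lambda$ times. Then $S$ contains a copy of every point, and $\bv K_{S,S}$ reveals $\bv Z$.
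\end{proof}

\section{Quantum recursive sampling}\label{sec:upper}

In the dense instance, diagonal entries are about $d$ times larger than $\lambda$. We now show that whenever they are smaller on average, a sampling decision costs fewer than $d$ queries.

\subsection{Testing a score without reading its row}

\begin{lemma}[Threshold test]\label{lem:test}
Let $\bv v_0,\dots,\bv v_s$ be vectors, with $s\le n$. Suppose $\norm{\bv v_0}$ and the Gram matrix of $\bv v_1,\dots,\bv v_s$ are known, and the numbers $k_j=\ip{\bv v_0}{\bv v_j}$ can be queried. Put
\[
\rho=\bv v_0^T\Big(\bv I+\sum_{j=1}^s\bv v_j\bv v_j^T\Big)^{-1}\bv v_0,\qquad Z=\norm{\bv v_0}^2\sum_{j=1}^s\norm{\bv v_j}^2.
\]
There is a test that accepts if $\rho\ge9$ and rejects if $\rho\le1/9$, with error any prescribed inverse polynomial in $n$. It makes $\tO(\sqrt s+(sZ)^{1/4})$ queries, and never more than $s$.
\end{lemma}

\begin{proof}
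Let $\bv G$ be the known Gram matrix. By the Woodbury identity, as in \cite[Lemma 6]{MM17},
\begin{equation}\label{eq:woodbury}
\rho=\norm{\bv v_0}^2-\bv k^T(\bv I+\bv G)^{-1}\bv k.
\end{equation}
So $s$ queries determine $\rho$, and we use them whenever the procedure below would cost more. If $Z=0$ then $\bv k=\bv 0$. We may therefore assume $0<Z\le s^3$. Set $g=\lceil\sqrt{Z/s}\rceil$ and $\epsilon_j=\norm{\bv v_0}\norm{\bv v_j}/\sqrt g$.

\medskip\noindent\textbf{Step 1: Learn the row coarsely.}
Maintain a known combination $\hat{\bv v}$ of $\bv v_1,\dots,\bv v_s$, initially zero. For $j=1,\dots,s$ in order, predict $\hat k_j=\ip{\hat{\bv v}}{\bv v_j}$. Call $j$ a \emph{mistake} if $|k_j-\hat k_j|>\epsilon_j$. At a mistake, make the Kaczmarz update
\[
\hat{\bv v}\leftarrow\hat{\bv v}+(k_j-\hat k_j)\bv v_j/\norm{\bv v_j}^2
\]
and then reset $\hat k_j$ to $k_j$. The update lowers $\norm{\bv v_0-\hat{\bv v}}^2$ by more than $\norm{\bv v_0}^2/g$, so there are fewer than $g$ mistakes. At the end, $|k_j-\hat k_j|\le\epsilon_j$ for all $j$.

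Between mistakes the predictions need no queries, so it suffices to locate the next mistake. If it lies $\ell$ positions ahead, or if $\ell$ positions remain and none is a mistake, this takes $\tO(\sqrt\ell)$ queries: run Grover search on intervals of doubling length, then bisect. At most $g$ such distances occur, and they sum to at most $s$. The total is $\tO(\sqrt{sg})$, and we stop if a failed search causes this budget to be exceeded. Turning a mistake bound into a query bound in this way is the method of \cite{Kot14,LL16}.

\medskip\noindent\textbf{Step 2: Simulate the Gram matrix.}
Let $\bv H\succeq\bv 0$ be the Gram matrix of $\bv v_0,\dots,\bv v_s$. With $\bv f=\sum_{j\ge1}(k_j-\hat k_j)\bv e_j$, we have
\[
\bv H=\bv H_0+\bv f\bv e_0^T+\bv e_0\bv f^T
\]
for a known $\bv H_0$. Let $\alpha=(\sum_j\epsilon_j^2)^{1/2}=\sqrt{Z/g}$. From $|0\rangle$, prepare $\sum_j(\epsilon_j/\alpha)|j\rangle$, query $k_j$, rotate an ancilla so that its zero state has amplitude $f_j/\epsilon_j$, and undo the query. Flagging all inputs other than $|0\rangle$ makes this a block-encoding of $\bv f\bv e_0^T/\alpha$. Averaging it with its adjoint block-encodes $(\bv H-\bv H_0)/(2\alpha)$ with $O(1)$ queries. By Fact~\ref{fact:sim}, we can apply $e^{-\mathrm it\bv H}$ for any $t\le1$ with $\tO(1+\alpha)$ queries.

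\medskip\noindent\textbf{Step 3: Measure.}
Choose $t$ uniformly in $[0,1]$ and run the Hadamard test for $e^{-\mathrm it\bv H}$ on $\bv e_0$. Since $\tr(\bv H)$ is known, a sufficiently fine grid of times can be used. The outcome is a sign whose mean is within $1/20$ of
\[
p=\bv e_0^T\sinc(\bv H)\bv e_0,\qquad\sinc(x)=\frac{\sin x}x.
\]
By the Schur complement formula and \eqref{eq:woodbury}, $\bv e_0^T(\bv I+\bv H)^{-1}\bv e_0=1/(1+\rho)$. For $x\ge0$,
\[
\frac2{1+x}-1\le\sinc(x)\le\frac2{1+x}.
\]
The upper bound follows from $\sinc(x)\le\min\{1,1/x\}$. For the lower bound, use $\sinc(x)\ge1-x^2/6$ on $[0,1]$, $\sinc(x)\ge0$ on $[1,\pi]$, and $\sinc(x)\ge-1/\pi$ beyond. Applying these bounds to the eigenvalues of $\bv H$ gives $p\le1/5$ if $\rho\ge9$, and $p\ge4/5$ if $\rho\le1/9$. So $O(\log n)$ repetitions separate the two cases.

The total cost is $\tO(\sqrt{sg}+\sqrt{Z/g})=\tO(\sqrt s+(sZ)^{1/4})$.
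\end{proof}

\subsection{Sampling with a decreasing ridge}

We will run tests of very different lengths in superposition. The next lemma is a form of variable-time search \cite{Amb10,AKV23} that allows each test to have a random outcome and a random length. We prove it in Appendix~\ref{app:list}.

\begin{lemma}[Variable-time listing]\label{lem:list}
For $i=1,\dots,n'$, with $n'\le n$, let $\mathcal A_i$ be a quantum procedure that accepts or rejects after a random number $T_i$ of queries. Suppose we know $V\ge n'$ and $D\ge1$ with
\[
\sum_i\E T_i^2\le V,\qquad\sum_i\Pr[\mathcal A_i\text{ accepts}]\le D.
\]
With $\tO(\sqrt{DV})$ queries we can produce $\tO(D)$ indices that, with probability at least $1-n^{-3}$, include every $i$ whose acceptance probability is at least $1/2$.
\end{lemma}

One round of recursive sampling starts from a set $A\subseteq[n]$ and weighted landmarks $\bv c_1,\dots,\bv c_s$. Each $\bv c_j$ is a known multiple of a row of $\bv B$, and their Gram matrix is known. For an oversampling factor $L=\Theta(\log n)$, define
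\begin{equation}\label{eq:prob}
\hat{\bv C}=\sum_{j=1}^s\bv c_j\bv c_j^T,\qquad r_i(\nu)=\bv b_i^T(\bv I+\hat{\bv C}/\nu)^{-1}\bv b_i,\qquad p_i=\min\{1,Lr_i(1)\}.
\end{equation}
The number $r_i(1)$ is the estimated ridge leverage score of point $i$. The round draws independent uniform $U_i\in(0,1)$ and keeps the points with $U_i\le p_i$.

\begin{lemma}[One round]\label{lem:round}
Suppose $\tr(\bv K)\le\tau$ and $\tr(\hat{\bv C})=\tO(\tau)$, and that we know $M=\tO(d)$ with $M\ge\max\{s,L,\sum_{i\in A}p_i\}$. For any $\delta=1/O(\log n)$, we can find exactly the set $\{i\in A:U_i\le p_i\}$, with probability at least $1-\delta$, using
\[
\tO\Big(d^2+\sqrt{nd}+d\sqrt{\min\{\tau,nd\}}\Big)
\]
queries. If the diagonal of $\bv K$ is known, the term $\sqrt{nd}$ can be dropped.
\end{lemma}

A larger ridge $\nu$ makes the threshold test cheaper, but lets more points through. In the second moment of the cost, these two effects cancel exactly.

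\begin{proof}
Draw all $U_i$ classically. We give procedures $\mathcal A_i$ that accept the sampled points with high probability. We show that, except with probability $\delta/2$ over $U$, they satisfy Lemma~\ref{lem:list} with
\begin{equation}\label{eq:DV}
D=\tO(d),\qquad V=\tO\big(n+d\min\{\tau,nd\}\big).
\end{equation}
That lemma, repeated if necessary to reduce its error to $\delta/2$, then lists $\tO(d)$ candidates. We compute $p_i$ exactly for each candidate by \eqref{eq:woodbury}, using $\tO(d^2)$ queries in total, and keep those with $U_i\le p_i$.

If $\tau>nd$, let $\mathcal A_i$ compute $p_i$ with $s+1$ queries and accept when $U_i\le p_i$. Then $V=n(s+1)^2$, and Markov's inequality bounds $D$.

Now assume $\tau\le nd$. Let $\nu_0$ be the power of two in $[\tau,2\tau)$, so that $\log\nu_0=O(\log n)$. Procedure $\mathcal A_i$ is as follows.
\begin{enumerate}
\item Query $\bv K_{ii}$. Reject if $U_i>L\bv K_{ii}$.
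\item For $\nu=\nu_0,\nu_0/2,\dots,1$, run the test of Lemma~\ref{lem:test} with $\bv v_0=3\sqrt{L/U_i}\,\bv b_i$ and $\bv v_j=\bv c_j/\sqrt\nu$. Reject as soon as a test rejects.
\item Accept.
\end{enumerate}
The test at $\nu$ has
\[
\rho=\frac{9Lr_i(\nu)}{U_i},\qquad Z=\frac{9L\,\bv K_{ii}\tr(\hat{\bv C})}{U_i\,\nu}.
\]
Unless it errs, it accepts when $U_i\le Lr_i(\nu)$ and rejects when $U_i\ge81Lr_i(\nu)$. For $\nu\ge1$ we have
\begin{equation}\label{eq:mono}
r_i(1)\le r_i(\nu)\le\min\{\bv K_{ii},\ \nu r_i(1)\}.
\end{equation}
Since $T_i=O((s+1)\log n)$ always, a small enough inverse polynomial error rate makes erroneous tests contribute at most $1$ to each of the two sums in Lemma~\ref{lem:list}. So we need only bound runs without errors.

By \eqref{eq:mono}, every sampled point is accepted. An accepted point has $U_i\le81p_i$, and the expected number of such points is at most $81M$.

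It remains to bound the cost. By \eqref{eq:mono}, the test at $\nu$ is reached only if $U_i\le u_i(\nu)$, where
\[
u_i(\nu_0)=\min\{1,L\bv K_{ii}\},\qquad u_i(\nu)=\min\{1,L\bv K_{ii},162\nu p_i\}\quad(\nu<\nu_0).
\]
For every $\nu$, including $\nu_0\ge\tau$, we therefore have
\begin{equation}\label{eq:survive}
\sum_iu_i(\nu)\le\min\{L\tau,\ 162\nu M\}.
\end{equation}
The squared cost of a test is $\tO(s+\sqrt{sZ})$, and $\int_0^ux^{-1/2}\,dx=2\sqrt u$. Hence, up to logarithmic factors, the expectation over $U$ of the total squared cost at $\nu$ is at most
\begin{align*}
s\sum_iu_i(\nu)+\sqrt{\frac{s\tau}\nu}\sum_i\sqrt{\bv K_{ii}\,u_i(\nu)}
&\le sL\tau+\sqrt{\frac{s\tau}\nu}\cdot\sqrt{\tau\cdot162\nu M}=\tO(d\tau).
\end{align*}
The inequality uses Cauchy--Schwarz and \eqref{eq:survive}. There are $O(\log n)$ values of $\nu$, and the first step costs one query per point. So $\sum_i\E T_i^2$ has expectation $\tO(n+d\tau)$ over $U$. Markov's inequality now gives \eqref{eq:DV}.

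If the diagonal is known, apply Lemma~\ref{lem:list} only to the points that pass the first step. Their expected number is at most $L\tau$, so $V=\tO(d\tau)$. When $\tau>nd$, the term $\sqrt{nd}$ is already dominated.
\end{proof}

\subsection{The full algorithm}

Algorithm~\ref{alg:main} is the recursion of \cite{MM17}, written as a loop and with a fixed oversampling factor. Only the way in which each sample is found has changed.

\begin{algorithm}[H]
\caption{\textsc{Quantum Recursive Nystr\"om Sampling}}\label{alg:main}
\textbf{input}: query access to $\bv K\in\mathcal K(n,d,\tau)$, scaled so that $\lambda=1$\\
\textbf{output}: landmarks $S$ and the matrix $\bv K_{S,S}$
\begin{algorithmic}[1]
\State Set $h:=\lceil\log_2(100n)\rceil$ and $L:=C\log n$ for a large constant $C$.
\State Draw $[n]=A_0\supseteq A_1\supseteq\dots\supseteq A_h$, keeping each index independently with probability $1/2$ at each step.
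\State Set $S_h:=\emptyset$ and $\hat{\bv C}_h:=\bv 0$.
\For{$\ell=h-1,\dots,0$}
\State Define $p_i$ for $i\in A_\ell$ by \eqref{eq:prob}, with $\hat{\bv C}=\hat{\bv C}_{\ell+1}$.
\State Using Lemma~\ref{lem:round} and fresh $U_i$, find $S_\ell:=\{i\in A_\ell:U_i\le p_i\}$.\label{step:sample}
\State Read $\bv K_{S_\ell,S_\ell}$. Implicitly set $\hat{\bv C}_\ell:=\sum_{i\in S_\ell}\bv b_i\bv b_i^T/p_i$.
\EndFor
\State \Return $S_0$ and $\bv K_{S_0,S_0}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
With probability at least $2/3$, Algorithm~\ref{alg:main} returns a $\lambda$-accurate set $S$ of $O(d\log n)$ landmarks together with $\bv K_{S,S}$. It makes $\tO(d^2+\sqrt{nd}+d\sqrt{\min\{\tau,nd\}})$ queries. If the diagonal is known, the term $\sqrt{nd}$ can be dropped.
\end{theorem}

\begin{proof}
Consider the ideal run, which uses the same sets $A_\ell$ and numbers $U_i$ but performs Step~\ref{step:sample} without error. By Lemma~\ref{lem:classical} in Appendix~\ref{app:classical}, with probability at least $0.9$ its output has the stated properties and every round meets the hypotheses of Lemma~\ref{lem:round}, with $M=O(d\log^2n)$.

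Take $\delta=1/(10h)$ in Lemma~\ref{lem:round}. Its hypotheses depend only on earlier rounds and on the sets $A_\ell$. So the probability that the actual run first departs from the ideal run in a round where they hold is at most $h\delta=0.1$. The algorithm therefore succeeds with probability at least $0.8$. It has $O(\log n)$ rounds, and we abort if a round exceeds its query budget or keeps more than $M$ points.
\end{proof}

\section{Tight bounds}\label{sec:main}

\begin{theorem}[Main Result]\label{thm:main}
Let $C_1$ be a sufficiently large constant and let $10\le d\le\min\{n,\tau\}$. Consider the task of computing a $\lambda$-accurate set $S$ of at most $C_1d\log n$ landmarks together with $\bv K_{S,S}$. Its quantum query complexity on $\mathcal K(n,d,\tau)$ is
\[
\tilde\Theta\Big(d^2+\sqrt{nd}+d\sqrt{\min\{\tau,nd\}}\Big).
\]
On matrices with unit diagonal, where $\tau=n/\lambda$, it is $\tilde\Theta(d^2+d\sqrt{n/\lambda})$ for $\lambda\ge1$ and $\tilde\Theta(d^{3/2}\sqrt n)$ for $\lambda\le1/d$.
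\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. For the lower bounds take $s=C_1d\log n$. The bound $\Omega(d^2)$ always holds, by part 3 of Theorems~\ref{thm:lower} and~\ref{thm:lowerunit}. Parts 1 and 2 of those theorems give each remaining term whenever the corresponding condition on $s$ holds. If that condition fails, the term is $\tO(d^2)$. For example, $s>c\min\{n,\tau/d\}$ implies $d\sqrt{\min\{\tau,nd\}}=O(d^2\sqrt{\log n})$.
\end{proof}

If $\min\{n,\tau/d\}$ exceeds a large constant times $d\log n$, the term $d^2$ is dominated. The bound for $\mathcal K(n,d,\tau)$ is then tight even when only $S$ is required.

Two refinements are not settled here. First, when $d^2$ is the largest term, it may be possible to choose $S$ faster without learning $\bv K_{S,S}$. Second, for $n\ll\tau\ll nd$ our hard matrices have very uneven diagonals. We do not know the exact complexity for unit diagonal and $1/d\ll\lambda\ll1$.

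\appendix

\section{Recursive sampling bounds}\label{app:classical}

The following analysis is due to \cite{CLM15,MM17}. We include it because our constants and oversampling factor differ from theirs.

\begin{lemma}\label{lem:classical}
With probability at least $0.9$, the ideal run of Algorithm~\ref{alg:main} has the following properties. In every round, $\sum_ip_i$ and $|S_\ell|$ are $O(d\log^2n)$, and $\tr(\hat{\bv C}_\ell)=\tO(\tau)$. The set $S_0$ is $1$-accurate and has size $O(d\log n)$.
\end{lemma}

\begin{proof}
Take $\bv B\in\R^{n\times n}$ and let $\bv C_\ell=\sum_{i\in A_\ell}\bv b_i\bv b_i^T$. Define
\[
X_\ell=\sum_{i\in A_\ell}\min\{1,x_i\},\qquad x_i=\bv b_i^T(\bv C_{\ell+1}+\bv I)^{-1}\bv b_i.
\]
Let $\sigma_i$ be defined like $x_i$, but with $A_{\ell+1}\cup\{i\}$ in place of $A_{\ell+1}$. It equals $x_i$ or $x_i/(1+x_i)$, so $\min\{1,x_i\}\le2\sigma_i$. Given $A_\ell$, it is independent of whether $i\in A_{\ell+1}$. Therefore
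\[
\E X_\ell\le2\E\sum_{i\in A_\ell}\sigma_i=4\E\sum_{i\in A_{\ell+1}}\sigma_i=4\E\tr\big(\bv C_{\ell+1}(\bv C_{\ell+1}+\bv I)^{-1}\big)\le4d,
\]
where the last step uses $\bv C_{\ell+1}\preceq\bv C_0$. So with probability at least $0.97$ we have $A_h=\emptyset$, $X_0\le400d$, and $X_\ell\le400hd$ for all $\ell$. Fix such sets.

We show by downward induction that
\begin{equation}\label{eq:invariant}
\tfrac12(\bv C_\ell+\bv I)\preceq\hat{\bv C}_\ell+\bv I\preceq\tfrac32(\bv C_\ell+\bv I).
\end{equation}
This is trivial for $\ell=h$. Suppose it holds for $\ell+1$, and let $\bv u_i=(\bv C_\ell+\bv I)^{-1/2}\bv b_i$. Then in round $\ell$,
\[
p_i\ge\min\{1,\tfrac{2L}3\norm{\bv u_i}^2\},\qquad\sum_ip_i\le2LX_\ell.
\]
Omitting zero rows, consider the independent centered matrices $(\mathbf 1[i\in S_\ell]/p_i-1)\bv u_i\bv u_i^T$. Each has norm at most $3/(2L)$, and their total variance is at most $\frac3{2L}\bv I$. By the matrix Bernstein inequality \cite[Theorem 6.1.1]{Tro15}, their sum has norm above $1/2$ with probability at most $2ne^{-L/14}$. Otherwise \eqref{eq:invariant} holds for $\ell$.

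A scalar Chernoff bound gives $|S_\ell|\le1600hLd$, and $|S_0|\le1600Ld$, except with probability $e^{-L}$ in each round. For large $C$, all failure probabilities sum to at most $0.1$.

Taking the trace of \eqref{eq:invariant} on the range of $\hat{\bv C}_\ell$ gives $\tr(\hat{\bv C}_\ell)\le\frac32\tau+\frac12|S_\ell|=\tO(\tau)$. Finally, let $\bv Q=\bv I-\bv P_{S_0}$. Since $\bv C_0\preceq2\hat{\bv C}_0+\bv I$ and $\hat{\bv C}_0\bv Q=\bv 0$, we get $\norm{\bv K-\bv{\tilde K}}=\norm{\bv Q\bv C_0\bv Q}\le1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:list}: variable-time listing}\label{app:list}

We use the repeated tripling schedule of Ambainis, Kokainis and Vihrovs \cite{AKV23}.

\begin{proof}
If $D\ge n'$, output all indices. Otherwise set
\[
J=\lfloor\log_9(n'/D)\rfloor,\qquad t_0=\big\lceil2\sqrt{(J+1)V/n'}\big\rceil,\qquad t_j=3^jt_0.
\]
Run $\mathcal A_i$ on a uniform superposition of indices, with all measurements deferred. Branches that have stopped stay idle. Call a branch \emph{alive at stage $j$} if it has not rejected within its first $t_j$ queries. Let $\phi_j$ be the alive component of the state after $t_j$ queries, and let $\pi_j=\norm{\phi_j}^2$. An alive branch has either accepted or is still running, so
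\[
\pi_j\le\frac D{n'}+\frac V{n't_j^2},\qquad\sum_{j<J}9^j\pi_j\le\frac18+\frac14=\frac38.
\]

Let $G_0$ prepare the superposition and run it for $t_0$ queries. Let $G_{j+1}$ apply $G_j$, perform one step of amplitude amplification on the alive branches, and then continue them up to $t_{j+1}$ queries. This uses $G_j$ or its inverse three times, plus at most $t_{j+1}$ further queries. So $G_J$ makes at most $(J+1)3^Jt_0=\tO(\sqrt{V/D})$ queries.

The alive component of $G_j|0\rangle$ is $\gamma_j\phi_j$ for a scalar $\gamma_j$. By the identity $\sin3x=(3-4\sin^2x)\sin x$,
\[
\gamma_0=1,\qquad\gamma_{j+1}=\gamma_j(3-4\gamma_j^2\pi_j).
\]
By induction $0\le\gamma_j\le3^j$, and therefore
\[
\gamma_J\ge3^J\prod_{j<J}\Big(1-\frac43\,9^j\pi_j\Big)\ge\frac{3^J}2.
\]
If $\mathcal A_i$ accepts with probability at least $1/2$, then index $i$ has squared amplitude at least $1/(2n')$ in $\phi_J$. Measuring the index after $G_J$ thus returns $i$ with probability at least $9^J/(8n')\ge1/(72D)$. Repeat $\lceil288D\ln n\rceil$ times and output all indices seen. Each required index is missed with probability at most $n^{-4}$, and the total number of queries is $\tO(\sqrt{DV})$.
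\end{proof}

\end{document}
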